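# Disjoint Paths Selection with Individual Delay Bounds: Rounding with a Loss Independent of the Network Size

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider the selection of $k$ paths from a node $s$ to a node $t$ of a directed network, with minimum total cost, when each path must meet $q$ additive delay bounds. For fixed $q$ and any $\epsilon\in(0,1)$, we give a randomized algorithm that rounds a fractional solution of the path formulation in expected polynomial time. Every selected path meets every bound within a factor $1+\epsilon$, and the cost grows by a factor of at most $1+\epsilon$. A link with fractional load $x$ receives at most $(1+\epsilon)x+A$ paths, where $A=(2q/\epsilon)^{O(q)}$. In contrast to the error of classical randomized rounding, $A$ does not depend on the size of the network or on the number of links on a path. If all capacities exceed a constant depending only on $q$ and $\epsilon$, we obtain $(1-\epsilon)k$ such paths without violating any capacity. For unit capacities we obtain $k$ such paths with constant congestion, or a constant fraction of $k$ paths that are link-disjoint. For $q=2$ we show that both unit-capacity rounding guarantees fail if the delay bounds must be met exactly. The main tool is a Chernoff-type bound that holds along an entire trajectory of a Markov chain.**

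***Index Terms*— Link-disjoint paths, QoS routing, length-bounded flows, multi-constrained paths, randomized rounding, Markov chains, approximation schemes**

## I. Introduction

A connection routed over several paths usually needs a delay guarantee on each of them. Xiao, Thulasiraman and Xue [1] distinguish two problems of this kind. Both ask for $k$ link-disjoint $s$-$t$ paths of minimum total cost. In the CSDP($k$) problem the sum of the path delays is bounded, and in the GCSDP($k$) problem the delay of every path is bounded. They prove that the link-based relaxations of the two problems have the same value, and they develop a simplex algorithm for the first. In their experiments the individual delays usually stay near the bound, but no guarantee is given. We ask how much a guarantee on every path must cost in network capacity.

Most algorithmic work concerns the total delay. Approximation algorithms appear in [2] and [3], and a fully polynomial approximation scheme for fixed $k$ appears in [4]. Individual bounds are much harder. In directed networks it is NP-hard to find two disjoint paths that meet a delay bound within any constant factor below 2, even when two feasible disjoint paths exist [5]. If the bound must be met exactly, the largest number of disjoint feasible paths is NP-hard to approximate within $m^{1/2-\delta}$, where $m$ is the number of links [6]. The fractional problem has efficient approximation schemes [7], [8], so the difficulty lies in rounding.

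Two standard roundings are available.

1) Paths can be sampled independently [9]. This preserves delays and expected cost. However, its guarantee at unit capacities is congestion $O(\log m/\log\log m)$, and it needs capacities of order $\log m$ before its relative error becomes small. The local lemma can replace $m$ by the largest number of links on a path [10], which is also unbounded.

2) The flow can be rounded as a single commodity, which preserves the average delay. About an $\epsilon$ fraction of the resulting paths is then guaranteed to meet the bound within $1+\epsilon$, and these paths can be replicated. This may multiply the cost and the loads by about $1/\epsilon$. With two delay bounds it may produce no acceptable path at all.

We show that, once delays may exceed their bounds by a factor $1+\epsilon$, costs and loads can also be kept within $1+\epsilon$, apart from an additive constant in the loads. To our knowledge, no such guarantee independent of the network was known, even for one delay bound.

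The proof adapts several known ideas:

- replacing a random process by a Markov chain with the same occupation measure, as for constrained Markov decision processes [11];
- resampling with backward simulation, as in particle smoothing [12];
- first-entrance and last-exit decompositions of hitting probabilities (see, for example, [13]);
- Blackwell's approachability argument [14];
- splicing two families of paths by a stable matching [15], [16].

The step that removes the dependence on the network size is Lemma 4. It bounds the probability that a trajectory meets any overloaded state, without a union bound over the states.

In Section II we formulate the problem and state the results. Section III shows that some slack in the delays is necessary. In Section IV we transform a path flow into a Markov chain. In Section V we resample this chain to obtain a flow with few junctions, and in Section VI we round such a flow. Section VII assembles the algorithm. Section VIII extracts link-disjoint paths, and Section IX gives a summary.

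## II. Individually Constrained Paths Selection: Formulation, Relaxation, and Main Results

Let $G(V,E)$ be a directed graph with $n$ nodes and $m$ links, and let $s\ne t$ be two nodes. Parallel links are allowed. Each link $e$ has a positive integer capacity $u(e)$, a rational cost $c(e)\ge0$, and rational delays $d^1(e),\ldots,d^q(e)\ge0$. We write $d=(d^1,\ldots,d^q)$ and $D=d^1+\cdots+d^q$. Costs and delays add along walks.

We scale the delays so that every bound equals 1. An $s$-$t$ walk $P$ is *$\rho$-feasible* if $d^j(P)\le\rho$ for all $j$, and *feasible* if it is 1-feasible.

**Individually Constrained Paths (ICP($k$)) Problem:** Select $k$ feasible $s$-$t$ paths, with repetition allowed, so that each link $e$ is used at most $u(e)$ times and the total cost is minimum.

For $q=1$ and $u\equiv1$ this is the GCSDP($k$) problem.

A *path flow* $f$ assigns nonnegative rational weights $f_P$ to an explicit list of $s$-$t$ paths. Its value, loads and cost are

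$$|f|=\sum_P f_P,\qquad x(e)=\sum_{P\ni e}f_P,\qquad c(f)=\sum_e c(e)x(e).$$

We use the same terms for weighted walks, counting links with multiplicity. The relaxation RELAX-ICP($k$) asks for a minimum cost flow of value $k$ on feasible paths with $x\le u$. We denote its optimal value by $OPT^*$. This is a lower bound on the optimum of ICP($k$).

Throughout, $\epsilon\in(0,1)$ is rational. "Polynomial time" means polynomial in the input length and $1/\epsilon$ for fixed $q$. Repeated paths are reported with their multiplicities.

*Theorem 1:* There is a number $A=A(q,\epsilon)=(2q/\epsilon)^{O(q)}$ with the following property. Given a flow $f$ of integer value $k$ on feasible paths, with loads $x$, a randomized algorithm finds in expected polynomial time $k$ paths such that

(a) every path is $(1+\epsilon)$-feasible;

(b) every link $e$ is used at most $(1+\epsilon)x(e)+A$ times;

(c) the total cost is at most $(1+\epsilon)c(f)$.

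*Theorem 2:* There is a number $B=B(q,\epsilon)=\exp((2q/\epsilon)^{O(1)})$ with the following property. Given a flow $f$ on feasible paths with all loads at most 1, a randomized algorithm finds in expected polynomial time at least $|f|/B$ link-disjoint $(1+\epsilon)$-feasible paths.

Both algorithms use only links with $x(e)>0$. To apply them, we solve the relaxation by the usual rounding of delays [17].

*Lemma 1:* If RELAX-ICP($k$) is feasible, then in polynomial time we can find a flow of value $k$ on $(1+\epsilon)$-feasible paths with $x\le u$ and cost at most $OPT^*$.

*Proof:* Round every link delay down to a multiple of $\epsilon/n$. Form the expanded network whose nodes record a node of $G$ and an accumulated vector of rounded delays, with each coordinate at most 1. Find a minimum cost flow of value $k$ from the initial copy of $s$ to the copies of $t$, subject to a joint capacity $u(e)$ on the copies of each link $e$. This linear program has polynomial size and value at most $OPT^*$.

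Decompose its solution, project the paths to $G$, and delete cycles. Each resulting path has fewer than $n$ links, so each of its delays exceeds the rounded value by at most $\epsilon$. ■

*Theorem 3:* Suppose that RELAX-ICP($k$) is feasible. Each of the following families of $(1+\epsilon)$-feasible paths can be found in expected polynomial time. The numbers $A'$, $U$ and $B'$ depend only on $q$ and $\epsilon$.

(a) For arbitrary capacities: $k$ paths of total cost at most $(1+\epsilon)OPT^*$, using each link $e$ at most $(1+\epsilon)u(e)+A'$ times.

(b) If all capacities are at least $U$: at least $(1-\epsilon)k$ paths of total cost at most $OPT^*$ that respect all capacities.

(c) If $u\equiv1$: at least $k/B'$ link-disjoint paths, each of cost at most $(1+\epsilon)OPT^*/k$.

*Proof:* Put $\delta=\epsilon/3$, so that $(1+\delta)^2\le1+\epsilon$. Obtain $f$ from Lemma 1 with accuracy $\delta$, and divide all delays by $1+\delta$. We apply Theorems 1 and 2 with accuracy $\delta$, and we assume $A(q,\delta)\ge1$.

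(a) This is immediate from Theorem 1.

(b) Put $U=\lceil A(q,\delta)/\delta\rceil$. If $k\le U$, use $k$ copies of the cheapest path of $f$. Otherwise scale $f$ to the value $\lfloor(1-2\delta)k\rfloor\ge(1-\epsilon)k$ and apply Theorem 1. The cost is at most $OPT^*$, and the load on $e$ is at most $(1-\delta)u(e)+A(q,\delta)\le u(e)$.

(c) By Markov's inequality, the paths of cost at most $(1+\delta)c(f)/k$ carry flow at least $\delta k/(1+\delta)$. Apply Theorem 2 to this flow, treating cost as one more delay. If $c(f)=0$, the additional delay is unnecessary. ■

## III. The Need for Slack in the Delay Bounds

The additive term in Theorem 1 cannot be zero unless NP has randomized polynomial algorithms. Otherwise Lemma 1 and Theorem 1 would yield two disjoint $(1+\epsilon)$-feasible paths whenever two disjoint feasible paths exist, contrary to [5]. The slack in the delays is necessary for a structural reason.

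*Theorem 4:* For $q=2$ and every $k\ge2$, there is a network with $2^{O(k\log k)}$ links that has a flow of value $k$ on feasible paths with loads at most 1, but in which any $k$ feasible paths have a common link.

*Proof:* List the $k$-element subsets $S_1,\ldots,S_r$ of $\{1,\ldots,k^2\}$. Create node-disjoint links $e_1,\ldots,e_r$ of zero delay. Give $s$, $e_l$ and $t$ the positions $0$, $l$ and $r+1$. Route $i$ starts at $s$, crosses the links $e_l$ with $i\in S_l$ in order, and ends at $t$. All its other links are private.

Assign a number $z$ to each private link. Those that do not leave $s$ receive distinct powers of 3. The first link of each route receives the negative of the sum of the other numbers on that route. Let $M\ge\max|z|$. A private link from position $l$ to position $l'$ has the delays $(l'-l)M+z$ and $(l'-l)M-z$. Before scaling, both delay bounds are $(r+1)M$.

A path is feasible exactly when its numbers sum to zero. In that sum every power of 3 has a coefficient in $\{-1,0,1\}$, so all coefficients must vanish. Thus a feasible path contains all private links of the route on which it starts, and hence equals that route.

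Weight $1/k$ on each route gives the required flow. Any $k$ routes, repeated or not, have their indices in some $S_l$ and share $e_l$. ■

With exact bounds, the congestion can therefore be $\Omega(\log m/\log\log m)$. Moreover, only one link-disjoint feasible path can be selected in this network.

## IV. Transformation of a Path Flow into a Markov Chain

Sections IV–VI use a parameter $\beta\le1/20$ with $1/\beta$ an integer. The other parameters are

$$
\begin{aligned}
&J=2q/\beta^3,\qquad K=J^4,\qquad H=2qK,\qquad \eta=J^{-3},\\
&L=\eta/\beta,\qquad \gamma=\beta/H,\qquad \lambda=1/(1-\beta),\qquad \Lambda=(2/\gamma+1)^q,\\
&R=(6(q+4)H/\beta)^2,\qquad \Gamma=\Lambda^2(R+1)^{q+4},\qquad \theta=R\Gamma\Lambda .
\end{aligned}
\tag{1}
$$

None of them depends on the network. Direct substitution gives

$$
\frac{8q}{\beta^2K}\le\beta,\qquad He^{1-K\eta}\le\beta,\qquad qHL^2\le\beta^3,\qquad \gamma\le\eta,\qquad 6\eta\le L\le\beta. \tag{2}
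$$

Let $f$ be a flow on feasible paths with loads $x$ and value $k\ge\theta$. In these three sections $k$ need not be an integer. Put $N=\lfloor k/\theta\rfloor$, so that $k/N\le2\theta$.

Delete the links unused by $f$. Every remaining link has $D(e)\le q$. Subdivide each into $qK$ links that share its cost and delays equally. Now $KD(e)\le1$ for every link. This subdivision changes no $s$-$t$ walk in any essential way.

We want to let paths exchange their continuations where they meet. To control delays during such exchanges, we record them in random counters.

Choose a path $P$ with probability $f_P/k$ and traverse it with a counter $w\in\mathbb Z_{\ge0}^q$, initially zero. On crossing $e$, increase $w_j$ by one with probability $Kd^j(e)$, for $j=1,\ldots,q$. These alternatives are mutually exclusive, and with the remaining probability the counter is unchanged. An increase is called a *tick*. The state just before crossing $e$ is $(e,w)$. After the last link, the process stops in a terminal state $(\bot,w)$.

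Let $\mu_0$ be the law of the Markov chain with the same initial distribution and with transition probabilities

$$
p(\sigma,\sigma')=\frac{\mathbb E[\text{number of transitions from }\sigma\text{ to }\sigma']}{\mathbb E[\text{number of visits to }\sigma]}.
$$

States that are never visited are omitted.

*Lemma 2:* The chain $\mu_0$ stops after a finite expected number of steps, and its trajectory describes an $s$-$t$ walk. It has the same expected number of visits to each state as the original process. In particular, it has the same terminal distribution, and it crosses $e$ an expected $x(e)/k$ times.

*Proof:* From every state, some trajectory of the original process leads to a terminal state. Hence $I-p$, restricted to the nonterminal states, is invertible, and the expected stopping time is finite. In both processes the vector $v$ of expected visits to nonterminal states satisfies $v=v_0+vp$, where $v_0$ is the initial distribution. The solution is unique, and it determines the terminal distribution. Every possible transition joins consecutive links or leaves a link entering $t$ for a terminal state. ■

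The *$i$th piece* of a trajectory consists of the links crossed from states with $\|w\|_1=i-1$. A piece may be empty. All states of a piece have the same counter.

*Lemma 3:* With probability at least $1-2\beta$, a trajectory of $\mu_0$ is $(1+\beta)$-feasible, has fewer than $H$ ticks, and satisfies $D(Q)\le\eta$ for each piece $Q$.

*Proof:* In both processes, the conditional probability of a tick in coordinate $j$ from state $(e,w)$ is $Kd^j(e)$. Therefore $w_j$ minus $K$ times the accumulated $j$th delay is a martingale. Its final second moment is at most $K$ times the expected $j$th delay. By Lemma 2, this is at most $K$ in both processes.

The original paths are feasible. By Chebyshev's inequality, the final value of $w_j$ exceeds $(1+\beta/2)K$ with probability at most $4/(\beta^2K)$. This also holds under $\mu_0$, which has the same terminal distribution.

Apply Chebyshev's inequality again, now under $\mu_0$. The $j$th delay exceeds $w_j/K+\beta/2$ with probability at most $4/(\beta^2K)$. Summing over $j$ and using (2), the first two assertions hold together except with probability $\beta$.

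Within a piece, multiply $\exp(K\cdot\text{accumulated }D)$ by the indicator that no tick has yet occurred. This is a nonnegative supermartingale, because $(1-y)e^y\le1$. If $D(Q)>\eta$, it exceeds $e^{K\eta-1}$ just before the last link of $Q$. By the maximal inequality and (2), this happens in one of the first $H$ pieces with probability at most $\beta$. ■

## V. Properties of Resampled Chains and Generation of a Flow with Few Junctions

The pieces of $\mu_0$ may end at very many nodes, each carrying very little flow. We now concentrate the ends of the $i$th pieces on at most $N$ nodes, for every $i$.

### A. One Resampling Step

Let $\mu$ be the trajectory law of a finite Markov chain that reaches a terminal state with probability one. Let $\mathcal B$ be a set of states that contains the terminal states and cannot be left. Denote by $Z$ the first state visited in $\mathcal B$, and put $\mu^z=\mu(\,\cdot\mid Z=z)$.

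To *resample $\mu$ at $\mathcal B$*, draw independent copies $z_1,\ldots,z_N$ of $Z$ and form

$$\mu'=\frac1N\sum_{l=1}^N\mu^{z_l}.$$

Then $\mathbb E\mu'=\mu$.

The law $\mu'$ is again that of a Markov chain. Indeed, it reweights $\mu$ by a function $h(Z)$. For $\sigma\notin\mathcal B$, let $h(\sigma)$ be the expectation of $h(Z)$ starting from $\sigma$. The initial probabilities are multiplied by $h$. Transitions from $\sigma\notin\mathcal B$ become $p(\sigma,\sigma')h(\sigma')/h(\sigma)$, and transitions inside $\mathcal B$ are unchanged.

Write $\mu[F]$ for the probability of visiting a set $F$ of states, and $\mu[\sigma]$ when $F=\{\sigma\}$.

*Lemma 4:* Let $\alpha>0$, let $r\ge0$ be an integer, and define the random set

$$F=\{\sigma:\ \mu'[\sigma]>(1+\alpha)\mu[\sigma]+r/N\}.$$

Then $\mathbb E\,\mu'[F]\le2(1+\alpha)^{-r}$.

*Proof:* Let $\mathcal W$ be either $\mathcal B$ or its complement. We first show that every $S\subseteq\mathcal W$ has coefficients $a_S(\sigma)\ge0$, independent of $z$, such that

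$$\mu^z[S]=\sum_{\sigma\in S}a_S(\sigma)\,\mu^z[\sigma]. \tag{3}$$

Case 1: $\mathcal W=\mathcal B$. Split the event of visiting $S$ according to the last state of $S$ visited. When $\sigma\in S$ is first reached, $Z$ is already determined. By the strong Markov property, we may take $a_S(\sigma)$ to be the probability, starting from $\sigma$, that the last state of $S$ visited is $\sigma$.

Case 2: $\mathcal W$ is the complement of $\mathcal B$. Split the event according to the first state of $S$ visited. Given that $\sigma$ is visited, the trajectory up to that first visit is independent of $Z$. So we may take $a_S(\sigma)$ to be the $\mu$-probability that the first state of $S$ visited is $\sigma$, given that $\sigma$ is visited.

This proves (3). By averaging, the same identity holds for $\mu$ and for $\mu'$, with the same coefficients.

For $j\ge0$, put

$$F_j=\{\sigma\in\mathcal W:\ \mu'[\sigma]>(1+\alpha)\mu[\sigma]+j/N\}.$$

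For every outcome of the sample, (3) with $S=F_j$ gives

$$\mu'[F_j]\ge(1+\alpha)\mu[F_j]. \tag{4}$$

Now let $j\ge1$ and omit the first sample:

$$F^-=\Big\{\sigma\in\mathcal W:\ \frac1N\sum_{l=2}^N\mu^{z_l}[\sigma]>(1+\alpha)\mu[\sigma]+\frac{j-1}{N}\Big\}.$$

Since $0\le\mu^{z_1}[\sigma]\le1$, we have $F_j\subseteq F^-\subseteq F_{j-1}$. Also, $F^-$ is independent of $z_1$. Using the symmetry of the samples and then (4),

$$
\mathbb E\,\mu'[F_j]=\mathbb E\,\mu^{z_1}[F_j]\le\mathbb E\,\mu^{z_1}[F^-]=\mathbb E\,\mu[F^-]\le\mathbb E\,\mu[F_{j-1}]\le\frac{\mathbb E\,\mu'[F_{j-1}]}{1+\alpha}.
$$

Hence $\mathbb E\,\mu'[F_r]\le(1+\alpha)^{-r}$. Adding the bounds for the two choices of $\mathcal W$ completes the proof. ■

### B. Resampling After Every Piece

*Definition 1:* A flow on $s$-$t$ walks has *few junctions* if each walk is given as a concatenation $Q_1Q_2\cdots Q_H$ of simple, possibly empty, paths and the following hold.

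1) Every walk is $(1+\beta)$-feasible.
2) Every piece satisfies $D(Q_i)\le\eta$.
3) For each $i$, the pieces $Q_i$ of all the walks end at no more than $N$ distinct nodes.

Put $\alpha=\beta/(2H)$, $r=\lceil\ln(2H/\beta)/\ln(1+\alpha)\rceil$, and $A_1=4H^{q+1}r\theta+1$.

*Lemma 5:* In expected time polynomial in the input length, $k$ and $1/\beta$, we can generate a flow $g$ with few junctions such that $|g|\le k$ and its load on each link $e$ is at most $(1+\beta)x(e)+A_1$. Moreover,

$$\mathbb E|g|\ge(1-4\beta)k,\qquad \mathbb E\,c(g)\le c(f).$$

*Proof:* Let $\mathcal B_i$ consist of the terminal states and the states with $\|w\|_1\ge i$. Let $Z_i$ be the first state visited in $\mathcal B_i$. For $i=1,\ldots,H$, obtain $\mu_i$ by resampling $\mu_{i-1}$ at $\mathcal B_i$.

Resampling never enlarges the support. Thus each $Z_i$ takes at most $N$ values under $\mu_H$. The state $Z_i$ determines the node at which the $i$th piece ends.

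Let $F^{(i)}$ be the set of Lemma 4 in step $i$. The conditional expectation of $\mu_H$ after $i$ steps is $\mu_i$. Hence

$$\mathbb E\,\mu_H[F^{(i)}]=\mathbb E\,\mu_i[F^{(i)}]\le\beta/H.$$

A state outside all these sets satisfies $\mu_H[\sigma]\le(1+\alpha)^H(\mu_0[\sigma]+Hr/N)$, and therefore

$$k\mu_H[\sigma]\le(1+\beta)k\mu_0[\sigma]+4Hr\theta. \tag{5}$$

Call a trajectory *good* if it has the properties in Lemma 3 and visits only states satisfying (5). Since $\mathbb E\mu_H=\mu_0$, a trajectory drawn from $\mu_H$ is good with overall probability at least $1-3\beta$.

Let $m'$ be the number of links after subdivision. Draw $M=\lceil(kH)^2\ln(m'/\beta)\rceil$ independent trajectories from $\mu_H$. Keep the good ones, give each the weight $k/M$, and delete the cycles inside each piece.

A retained walk now uses $e$ at most once for each distinct state $(e,w)$ that its trajectory visited. There are at most $H^q$ counters with $\|w\|_1<H$. By Lemma 2, $k\sum_w\mu_0[(e,w)]\le x(e)$. So (5) shows that, given $\mu_H$, the expected load on $e$ is at most $(1+\beta)x(e)+A_1-1$.

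Given $\mu_H$, this load is an average of $M$ independent variables in $[0,kH]$. By Hoeffding's inequality, the probability that some load exceeds its expectation by more than 1 is at most $\beta$. If the stated load bound fails, let $g$ be the zero flow. Otherwise let $g$ be the retained flow. The bound on $\mathbb E|g|$ follows. The cost bound follows from $\mathbb E\mu_H=\mu_0$ and Lemma 2.

It remains to check the running time. The chain $\mu_0$ has polynomially many states for fixed $q$. Let $Z_0$ be its initial state, with distribution $\pi_0$, and put $T_i(a,b)=\mu_0(Z_i=b\mid Z_{i-1}=a)$. After $Z_{i-1}$, the chain $\mu_{i-1}$ has the transitions of $\mu_0$. So step $i$ draws $N$ states from $\pi_{i-1}T_i$, and we let $\pi_i$ be their empirical distribution.

Under $\mu_H$, the state $Z_H$ has distribution $\pi_H$. Given $Z_i=b$, the probability of $Z_{i-1}=a$ is proportional to $\pi_{i-1}(a)T_i(a,b)$. Between these states the trajectory follows $\mu_0$, conditioned on its endpoints. All required probabilities, including those in (5), therefore come from linear systems for $\mu_0$ and products of $O(H)$ matrices with entries of polynomial bit length. By Lemma 2, a sampled trajectory crosses at most $nqK$ links in overall expectation. ■

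## VI. Rounding a Flow with Few Junctions

Fix a flow $g$ with few junctions, value $|g|\le k$, and loads $x_g$. We round its pieces one level at a time and then join the results at random.

For a walk $Q_1\cdots Q_H$ and $0\le i\le H$, its *port at level $i$* is the triple $a=(i,v,\ell)$. Here $v$ is the node reached after $Q_1\cdots Q_i$. The *label* $\ell=\ell(a)$ is the vector $d(Q_1\cdots Q_i)$, rounded down to multiples of $\gamma$. There are at most $\Lambda$ labels and at most $N\Lambda$ ports at each level. Level 0 has a single port. Let $g_a$ be the amount of flow with port $a$.

A piece $Q$ from port $a$ to port $b$ satisfies

$$0\le\ell_j(b)-\ell_j(a)\le\eta+\gamma,\qquad d^j(Q)\le\ell_j(b)-\ell_j(a)+\gamma. \tag{6}$$

*Definition 2:* A *hop at level $i$* consists of a port $a$ at level $i-1$, a port $b$ at level $i$, and a path $Q$ between their nodes. We require that $D(Q)\le L$ and that the labels satisfy the first condition in (6). The *$j$th excess* of the hop is

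$$\xi^j=d^j(Q)-\lambda\big(\ell_j(b)-\ell_j(a)+\gamma\big).$$

By (2), $|\xi^j|\le L$.

For a multiset of hops at one level, let $\mathrm{out}(a)$ and $\mathrm{in}(b)$ count the hops leaving $a$ and entering $b$. Let $\xi^j(a)$ be the total $j$th excess of the hops leaving $a$. The *error* of the multiset is

$$\sum_a|\mathrm{out}(a)-g_a|+\sum_b|\mathrm{in}(b)-g_b|+\frac1L\sum_{a,j}\xi^j(a)_+, \tag{7}$$

where $y_+=\max\{y,0\}$.

We use a standard consequence of flow integrality [18]. A rational single-commodity flow $y$ can be written, in polynomial time, as a convex combination of polynomially many integral flows $Y$ with $\lfloor y\rfloor\le Y\le\lceil y\rceil$ on every link.

### A. Generating the Hops

*Lemma 6:* Let $x_i$ be the loads of the $i$th pieces of $g$. In expected time polynomial in the input length, $k$ and $1/\beta$, we can generate a multiset of hops at level $i$ such that

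(a) its load on $e$ is at most $\lambda x_i(e)+R\Gamma$ and has expectation at most $\lambda x_i(e)$;

(b) its expected size is $|g|$, and $\mathrm{out}(a)\le\lambda g_a+R\Gamma$ for every port $a$ at level $i-1$;

(c) its expected error is at most $\beta k/H$.

*Proof:* We generate hops in $R$ rounds. The outcome of a round is recorded in a vector $z$ with the following coordinates, computed from the hops of that round.

- A port $a$ at level $i-1$ has the two coordinates $\pm(\mathrm{out}(a)-g_a/R)$ and the $q$ coordinates $\xi^j(a)/L$.
- A port $b$ at level $i$ has the two coordinates $\pm(\mathrm{in}(b)-g_b/R)$.

For a coordinate $\kappa$ belonging to a port $a$ at either level, put $M_\kappa=\lambda g_a/R+\Gamma$. Since $N\Lambda\Gamma\le k/R$,

$$M^*:=\sum_\kappa M_\kappa\le3(q+4)k/R. \tag{8}$$

We will ensure that $|z_\kappa|\le M_\kappa$ in every round. Let $S$ be the sum of the vectors from earlier rounds. Give coordinate $\kappa$ the *price*

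$$p_\kappa=\lfloor(S_\kappa)_+/M_\kappa\rfloor\in\{0,\ldots,R\}.$$

Partition the $i$th pieces into groups according to the labels and all the prices of their two ports. There are at most $\Gamma$ groups.

Consider a group of total weight $W>0$. Join a new source to its starting nodes, using one link for each starting port. Join its ending nodes to a new sink in the same way. Scale the flow of the group by $\lambda/R$, and draw an integral flow from a convex decomposition as above. Decompose this flow into paths by a fixed rule, and discard cycles.

The expected number of paths is $\lambda W/R$, and the expected sum of their $D$-values is at most $\lambda W\eta/R$. So the expected number with $D>L$ is at most $\beta\lambda W/R$. Discard these paths. The others are hops, and their expected number is at least $W/R$. This expectation can be computed from the convex decomposition. Keep each hop with a common probability, chosen to make the expected number exactly $W/R$.

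By (6), the expected total $j$th delay of the retained hops is at most

$$\frac{\lambda W}{R}\big(\ell_j(b)-\ell_j(a)+\gamma\big),$$

where $\ell(a)$ and $\ell(b)$ are the labels of the group. Their expected total $j$th excess is therefore nonpositive. Prices are nonnegative and constant within each group. Summing over the groups, and conditioning on earlier rounds, we obtain

$$\mathbb E\sum_\kappa p_\kappa z_\kappa\le0. \tag{9}$$

Rounding adds at most one unit per group to the load of any link or port. This gives $|z_\kappa|\le M_\kappa$. Summing over the rounds also proves (a) and (b).

For (c), put $\Psi(S)=\sum_\kappa(S_\kappa)_+^2/M_\kappa$. Since $(y+z)_+^2\le(y_++z)^2$ for real $y$ and $z$,

$$
\Psi(S+z)-\Psi(S)\le2\sum_\kappa\frac{(S_\kappa)_+}{M_\kappa}z_\kappa+M^*\le2\sum_\kappa p_\kappa z_\kappa+3M^*.
$$

By (9), the final vector $S$ satisfies $\mathbb E\Psi(S)\le3RM^*$. The error (7) equals $\sum_\kappa(S_\kappa)_+$. The Cauchy–Schwarz inequality, (8) and (1) bound its expectation by

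$$\sqrt{M^*\,\mathbb E\Psi(S)}\le\sqrt{3R}\,M^*\le\frac{6(q+4)k}{\sqrt R}=\frac{\beta k}{H}.\qquad■$$

### B. Joining the Hops

A hop can be much longer than the pieces it replaces. We show that these errors rarely accumulate on one walk.

*Lemma 7:* Within the same time bound, we can generate a multiset of $(1+7\beta)$-feasible walks with load at most $\lambda x_g(e)+HR\Gamma$ on each link $e$. Its size is at most $(1+3\beta)k$, its expected size is at least $|g|-2\beta k$, and its expected cost is at most $\lambda c(g)$.

*Proof:* Apply Lemma 6 at every level. At each port of levels $1,\ldots,H-1$, independently choose a uniformly random maximum matching between the entering and the leaving hops. Each hop at level 1 then starts a chain of hops. Keep a chain if it reaches level $H$ and its total $j$th excess is at most $2\beta$ for every $j$.

The labels telescope along a chain, and the last label is at most $1+\beta$ in each coordinate. So each delay of a retained chain is at most

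$$2\beta+\lambda(1+\beta+H\gamma)\le1+7\beta.$$

The load and cost bounds follow from Lemma 6(a). Let $n_1$ be the number of hops at level 1. By Lemma 6(b), $\mathbb En_1=|g|$. Also $n_1\le\lambda k+R\Gamma\le(1+3\beta)k$, because $R\Gamma=\theta/\Lambda\le\beta k$.

Now fix all the hops, with $n_1>0$. Summed over all levels, let $E_1$ be the contribution of the first two terms of (7), and $E_2$ that of the last term. At most $\sum_a(\mathrm{in}(a)-\mathrm{out}(a))_+\le E_1$ chains stop before level $H$, where the sum is over ports of levels $1,\ldots,H-1$.

Follow the chain of a uniformly chosen hop at level 1, and fix $j$. Given its history, and given that it leaves port $a$, its next hop is uniform among the hops leaving $a$. If its $i$th hop leaves $a$, let $X_i$ be the $j$th excess of that hop and put $Y_i=\xi^j(a)/\mathrm{out}(a)$. If there is no $i$th hop, put $X_i=Y_i=0$.

The variables $X_i-Y_i$ are martingale differences with second moments at most $L^2$. Hence

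$$\Pr\Big[\sum_i(X_i-Y_i)>\beta\Big]\le HL^2/\beta^2.$$

Each hop belongs to at most one chain, so the chosen chain leaves $a$ with probability at most $\mathrm{out}(a)/n_1$. By Markov's inequality,

$$\Pr\Big[\sum_i(Y_i)_+>\beta\Big]\le\frac1{\beta n_1}\sum_a\xi^j(a)_+.$$

Multiply these bounds by $n_1$ and sum over $j$. By (2), the expected number of chains rejected for their excess is at most

$$\frac{qHL^2}{\beta^2}n_1+\frac L\beta E_2\le\beta n_1+E_2.$$

Finally, $\mathbb E(E_1+E_2)\le\beta k$ by Lemma 6(c). The expected number of retained chains is therefore at least $(1-\beta)|g|-\beta k\ge|g|-2\beta k$. ■

## VII. The Rounding Algorithm

Put $\delta=\epsilon/4$ and $\beta=1/\lceil100/\delta^2\rceil$, and define the remaining parameters by (1).

**Algorithm 1** ROUND($f,\epsilon$)

1) Output $\lfloor f_P\rfloor$ copies of each path $P$. Let $f'$ be the remaining flow and $k'$ its value.
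2) If $k'=0$, stop. If $k'<\theta$, output $k'$ copies of the cheapest path of $f'$ and stop.
3) Apply Lemma 5 to $\hat f=f'/(1-\delta)$. Apply Lemma 7 to the resulting flow.
4) If there are fewer than $k'$ walks, or their cost exceeds $(1+\delta)c(\hat f)$, repeat Step 3 with fresh randomness.
5) Select any $k'$ of the walks, delete their cycles, and output the resulting paths.

*Proof of Theorem 1:* Step 1 rounds its part of the flow exactly. It leaves an integer value $k'$ no larger than the number of paths in the input. Thus the running times in Lemmas 5–7 are polynomial. Step 2 adds load at most $\theta$ and cost at most $c(f')$.

Consider one execution of Step 3, and put $\hat k=|\hat f|$. Let $X$ be the number of walks. By Lemmas 5 and 7, the variable $(1+3\beta)\hat k-X$ is nonnegative and has expectation at most $9\beta\hat k$. Therefore

$$\Pr[X<k']=\Pr[X<(1-\delta)\hat k]\le9\beta/\delta.$$

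The expected cost is at most $\lambda c(\hat f)$, so the cost test fails with probability at most $\lambda/(1+\delta)$. Both tests succeed with probability at least

$$1-\frac{\lambda}{1+\delta}-\frac{9\beta}{\delta}\ge\frac\delta2.$$

The expected number of executions is thus $O(1/\epsilon)$.

The paths output in Step 5 are $(1+7\beta)$-feasible, and $7\beta\le\epsilon$. Their cost is at most $\frac{1+\delta}{1-\delta}c(f')\le(1+\epsilon)c(f')$. If $x'$ denotes the loads of $f'$, their load on $e$ is at most

$$\frac{\lambda(1+\beta)}{1-\delta}x'(e)+\lambda A_1+HR\Gamma\le(1+\epsilon)x'(e)+A,$$

where $A=2A_1+HR\Gamma\ge\theta$. By (1) and the definition of $A_1$, we have $A=(2q/\epsilon)^{O(q)}$. ■

## VIII. Generation of Link-Disjoint Paths

We now reduce constant congestion to congestion one while keeping a constant fraction of the paths. We first make the pieces at each level disjoint. We then remove intersections between different levels by the following form of the splicing argument of [16]. A *trail* is a walk with no repeated link.

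*Lemma 8:* Let $P_1,\ldots,P_h$ be link-disjoint trails, and let $Q_1,\ldots,Q_h$ be another family of link-disjoint trails. Suppose that $P_i$ ends where $Q_i$ begins. In polynomial time we can find at least $h/2$ link-disjoint trails, each consisting of a prefix of some $P_i$ followed by a suffix of some $Q_j$. No $P_i$ or $Q_j$ is used twice.

*Proof:* Form a bipartite multigraph on the two families. It has an edge, called a *contact*, for each link shared by some $P_i$ and $Q_j$. It also has a contact for the junction of each pair $P_i,Q_i$. A trail $P_i$ prefers earlier contacts along itself, and a trail $Q_j$ prefers later ones. Each ranks its junction last. Deferred acceptance [15] gives a stable matching.

For every matched contact, follow the $P$-trail to the contact and continue along the $Q$-trail, crossing a shared contact link once. If a link were used twice, it would lie strictly before the matched contact of its $P$-trail and strictly after that of its $Q$-trail. Its contact would block the matching. So the resulting walks are link-disjoint trails.

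By stability, each of the $h$ junction contacts has a matched endpoint. Hence the matching has at least $h/2$ edges. ■

*Proof of Theorem 2:* If $|f|<1$, at most one path is needed. Otherwise put $\beta=\epsilon/8$, scale $f$ to the value $\lfloor|f|\rfloor$, and apply Theorem 1 with accuracy $\beta$. We obtain a multiset of at least $|f|/2$ paths that are $(1+\beta)$-feasible and have congestion at most $C=\lceil A(q,\beta)\rceil+2$.

For this proof only, put

$$\eta=\frac{\beta^4}{75q},\qquad H=\lceil2q/\eta\rceil+1\le3q/\eta,\qquad\gamma=\frac{\beta}{qH}.$$

Note that $q\gamma\le\eta$. Let $\Lambda$ be the number of nonnegative vectors with coordinates in $\gamma\mathbb Z$ and $\ell_1$-norm at most $4\eta/\beta$. Vector inequalities below hold in each coordinate.

Subdivide the links so that $D(e)\le\eta$. Cut every path greedily into $H$ pieces with $D\le2\eta$, allowing empty pieces. The *type* of a piece is its delay vector rounded up to multiples of $\gamma$. Retain the paths with the most frequent sequence of types $a_1,\ldots,a_H$. This leaves a multiset $\mathcal S_0$ with

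$$|\mathcal S_0|\ge\frac{|f|}{2\Lambda^H},\qquad\|a_i\|_1\le3\eta,\qquad\sum_ia_i\le(1+2\beta)\mathbf1.$$

Put $\bar a_i=(a_i+\gamma\mathbf1)/(1-2\beta)$.

We process the levels in order. Given $\mathcal S_{i-1}$, assign weight $1/C$ to the $i$th piece of each member. Attach a new source and sink, using separate links for each member. This flow has loads at most 1, so it is a convex combination of integral flows $Y$ with loads at most 1.

Decompose each $Y$ into paths, again called hops, and discard cycles. The hops of $Y$ are link-disjoint. They start at distinct members of $\mathcal S_{i-1}$ and end at distinct members.

Let $n(Y,b)$ count the hops of $Y$ of type $b$. Give the pair $(Y,b)$ the probability

$$\Pr[Y]\,n(Y,b)\,C/|\mathcal S_{i-1}|.$$

These probabilities sum to one, and $\mathbb Eb\le a_i+\gamma\mathbf1$. In particular, $\mathbb E\|b\|_1\le4\eta$.

Discard the pairs with $\|b\|_1>4\eta/\beta$, which have total probability at most $\beta$. Among the rest, discard those with $n(Y,b)<\beta|\mathcal S_{i-1}|/(C\Lambda)$, which also have total probability at most $\beta$. The conditional mean of $b$ over the remaining pairs is at most $\bar a_i$.

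Let $b_1,\ldots,b_{i-1}$ be the types already chosen, and put $z_{i-1}=\sum_{l<i}(b_l-\bar a_l)$. By averaging, some remaining pair $(Y,b_i)$ satisfies

$$\langle(z_{i-1})_+,\,b_i-\bar a_i\rangle\le0. \tag{10}$$

Select its hops, and let $\mathcal S_i$ consist of the members at which they end. Then $|\mathcal S_i|\ge\beta|\mathcal S_{i-1}|/(C\Lambda)$.

We have $\|b_i-\bar a_i\|_2\le4\eta/\beta+8\eta\le5\eta/\beta$. By (10), the quantity $\|(z_i)_+\|_2^2$ grows by at most $25\eta^2/\beta^2$ at each level. Its final value is at most $25H\eta^2/\beta^2\le\beta^2$. Therefore

$$\sum_ib_i\le\Big(\frac{1+3\beta}{1-2\beta}+\beta\Big)\mathbf1\le(1+\epsilon)\mathbf1. \tag{11}$$

Trace the selected hops backward from $\mathcal S_H$. This gives $|\mathcal S_H|$ walks from $s$ to $t$. Their $i$th hops are link-disjoint and have delay vectors at most $b_i$.

Start with their first hops. Suppose we have link-disjoint trails from $s$ to the ends of the $i$th hops of distinct walks, each with delay vector at most $b_1+\cdots+b_i$. Apply Lemma 8 to these trails and the next hops of the same walks. This gives at least half as many trails with the same property for $i+1$.

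At level $H$, delete the cycles. By (11), we have link-disjoint $(1+\epsilon)$-feasible $s$-$t$ paths. Their number is at least

$$\frac{|f|}{2}\Big(\frac{\beta}{2C\Lambda^2}\Big)^H.$$

This is $|f|/B$ with $B=\exp((2q/\epsilon)^{O(1)})$. Only polynomially many pairs $(Y,b)$ are examined at each level, so the running time is as claimed. ■

## IX. Summary

We have shown that a fixed number of individual delay bounds can be preserved within $1+\epsilon$ during rounding, with a loss of capacity that is independent of the network. For the GCSDP($k$) problem of [1], this gives $k$ paths of nearly optimal cost, each nearly meeting its bound, with constant congestion. It also gives a constant fraction of $k$ such paths that are link-disjoint. When all capacities are at least a sufficiently large constant, all but an $\epsilon$ fraction of the demand is routed with no capacity violation.

The constants $A$ and $B$ are very large, and we do not propose the algorithm for practical use in its present form. Their best possible dependence on $q$ and $\epsilon$ remains open. It would also be interesting to find a deterministic replacement for the resampling step of Section V.
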